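# Discount machine elicitation via reward modification: a dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**
An agent's patience may depend on what has happened to it. Tasdighi Kalat, Sankaranarayanan and Trivedi showed how to elicit a constant discount factor by modifying the rewards of a Markov decision process (MDP). They proposed extending the method to *discount machines*, automata that compute the discount factor from the history. We determine when this is possible. The answer is governed by a number $\theta\in(0,1]$, the *contrast* of the dynamics.

In every MDP whose actions affect the transitions at each state, all history-dependent discount functions with supremum below $\theta$ are identified, even when the agent's rewards are unknown. This holds if the modifications may be randomized or the agent is entropy-regularized. In the first case, discount machines can be learned with polynomially many policy queries.

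Conversely, every irreducible MDP with $\theta<1$ admits *impostors*: agents with varying discount factors that respond exactly like a constant discounter, after every history and under every stationary reward modification. For rational dynamics, impostors can be finite-state. In weakly controlled MDPs, their true and apparent discount factors can lie anywhere in $(0,1)$.

For generic dynamics, elicitation is therefore possible if and only if two deterministic policies have transition matrices with determinants of opposite sign. Deciding whether $\theta=1$ is NP-complete.

**Keywords** Discount machine · Markov decision process · Active elicitation · Identifiability · Reward modification

## 1 Introduction

The discount factor expresses how an agent weighs the future against the present. Behavior in a single environment does not separate this weight from the agent's valuation of rewards [15]. An observer who can modify the rewards is better placed. Building on Smallwood's optimal policy regions [20], Tasdighi Kalat, Sankaranarayanan and Trivedi [22, 23] keep the dynamics fixed, tune the rewards, and narrow down the discount factor from the resulting policies. They assume known rewards and a constant discount factor. They close by suggesting that the same approach, combined with automata learning, could recover discount factors that depend on the history.

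The question also matters to an observer who only wants a constant. Suppose that an agent responds to every reward modification exactly as an agent with discount factor $1/2$ would. Does it follow that the agent discounts by $1/2$?

Consider an MDP with two states and two actions. One action keeps the current state with probability $0.74$, and the other with probability $0.76$. An agent starts with discount factor $0.9$ and updates it after each step by

$$\gamma\;\leftarrow\;0.9-\frac{2v}{p}\Big(1-\frac{11}{30\gamma}\Big). \tag{1}$$

Here $p$ is the probability of the transition that just occurred under the chosen action, and $v=\pm0.01$ is the excess of $p$ over its average across the two actions. This agent's discount factor never leaves $[0.84,0.96]$. Yet for every reward function on states and actions, and after every history, its optimal actions are those of an agent with constant discount factor $1/2$ (Example 2). Every correct procedure for eliciting a constant reports $1/2$ and never meets an inconsistent observation.

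**When elicitation succeeds.** The difficulty is that a present choice depends on all future discount factors. To isolate the present one, we look for a state reward and a randomized policy under which the expected next reward is zero at every state. Future discount factors then multiply zero and drop out. Such a policy may need negative probabilities. The *contrast* measures how negative they must be, and analytic continuation lets us use them when the discount factors are below the contrast.

**When elicitation fails.** If the contrast is less than one, there is a set of states whose transition vectors span the same space under every randomized policy. A discount machine can exploit this set. It records the effect of its past deviations from a constant as a vector, and offsets that vector by further small deviations, whichever actions are taken. We show that the vector can be kept bounded and, for rational data, inside a finite set.

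**Contributions.**

1. **A dichotomy.** An irreducible MDP identifies history-dependent discounting if and only if its contrast is one (Theorem 1). The same criterion decides whether the protocol of [23] can distinguish every constant discounter from all history-dependent ones.
2. **Elicitation with unknown rewards.** Without irreducibility, discount functions below the contrast are identified, and discount machines can be learned (Theorems 2 and 3). The bound is optimal as a function of the contrast (Example 3).
3. **Impostors.** We construct finite-state machines that imitate a constant exactly (Theorem 4). Under weak control, an agent near any one discount factor can imitate any other (Theorem 5).
4. **Deciding the criterion.** It holds for deterministic MDPs, reduces generically to a sign condition on determinants, and is NP-complete in general (Corollary 1 and Theorem 6).

**Organization.** Section 2 discusses related work. Section 3 defines the problem and states the dichotomy. Section 4 proves its positive half and Sect. 5 its negative half. Section 6 studies the criterion and works through examples.

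## 2 Related work

**Discount factor elicitation.** The closest work is [23], where discount machines are proposed but not analyzed. In econometrics, a constant discount factor is not identified from choices in one environment [15]. Exclusion restrictions reduce the candidates to a discrete set [1], and Liu and Lin [14] obtain sharp identified sets from choices at several dates. Levy and Schiraldi [13] use history dependence in the choice problem to identify parametric time preferences. Schultheis et al. [18] infer parametric non-exponential discount functions from behavior. These results concern finitely many discount parameters. Here there is one unknown per history, and we know of no earlier characterization of the dynamics that identify them.

**Inverse reinforcement learning.** Potential-based shaping leaves optimal behavior unchanged [16]. It describes the ambiguity of rewards inferred from entropy-regularized policies [7]. Skalse and Abate [19] analyze the consequences of misspecifying a constant discount factor. Adding known rewards to an unknown one, with the discount factor given, is the setting of Amin et al. [3].

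**Variable discounting.** Discount factors that respond to the agent's experience have axiomatic foundations [9, 17], and Haskell [11] studies history-dependent recursive preferences in MDPs. Automata whose discount factors are chosen by a transducer appear in Boker and Hefetz [6].

**Techniques.** Cancelling continuation values with possibly negative decision weights is an idea from the finite dependence method of Arcidiacono and Miller [5]. Our impostors adapt the promised-value constructions of repeated games [2, 10], with one promise serving all reward functions at once. The determinant condition in Sect. 6 negates the row $\mathcal W$-property of complementarity theory [21]. Our hardness result is akin to the hardness of recognizing P-matrices [8].

## 3 Problem definition

Since the rewards are unknown, we treat them as part of the agent.

**Definition 1**
An MDP $\mathcal M=(S,A,P)$ has a finite set $S$ of $N$ states, a finite set $A$ of actions, and a row vector $p_{s,a}\in\mathbb R^S$ of transition probabilities for each $s$ and $a$. It is *irreducible* if every deterministic memoryless policy induces an irreducible Markov chain.

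Throughout, we make a weaker form of Assumption 1 of [23].

**Assumption 1**
At every state, at least two actions have different transition vectors.

A *history* is a sequence $h=s_0a_0\cdots a_{t-1}s_t$ whose transitions have positive probability. We write $H$ for the set of histories. In any formula involving $h$, the letter $s$ denotes its last state. A column vector $\Phi\in\mathbb R^S$ is also viewed as the function $h\mapsto\Phi(s)$. Vectors carry the Euclidean norm and functions on $H$ the supremum norm. We write $e_s$ for a unit row vector.

**Definition 2 (Agents)**
A *discount function* is a map $\gamma:H\to[0,1)$ with $\sup\gamma<1$. A *discount machine* is a deterministic finite automaton that reads $h$ and outputs $\gamma(h)$. An *agent* is a pair $(\gamma,r)$, where $r:H\times A\to\mathbb R$ is bounded. The reward $r$ is *Markov* if it depends only on $(s,a)$. The agent is *exponential* if $\gamma$ is constant and $r$ is Markov.

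The agent weighs the reward at time $t$ by $\gamma(h_0)\cdots\gamma(h_{t-1})$, where $h_i$ is the history at time $i$. For a bounded function $V$ on $H$, let

$$(K_aV)(h)=\gamma(h)\sum_{s'}p_{s,a}(s')\,V(has').$$

**Definition 3 (Reward Modification)**
A *modification* assigns to each state $s$ a finitely supported distribution $\Lambda_s$ on $\mathbb R^A$. At each visit to $s$, an *offer* $b\sim\Lambda_s$ is drawn independently and shown to the agent. Action $a$ then earns $r(h,a)+b_a$. The modification is *deterministic* if every $\Lambda_s$ is a point mass.

Deterministic modifications are those produced by repeated reward tuning in [23]. Rewards on transitions are covered by taking expectations.

We allow noisy agents through a temperature $\tau\ge0$. Put $m_0(x)=\max_a x_a$, and $m_\tau(x)=\tau\log\sum_a e^{x_a/\tau}$ for $\tau>0$. By the contraction principle, the Bellman equations

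$$Q(h,a)=r(h,a)+(K_aV)(h),\qquad V(h)=\mathbb E_{b\sim\Lambda_s}\,m_\tau\big(Q(h,\cdot)+b\big) \tag{2}$$

have a unique bounded solution. If $\tau=0$, the agent's *response* at history $h$ to a possible offer $b$ is the set of actions maximizing $Q(h,a)+b_a$. If $\tau>0$, it is the distribution proportional to $e^{(Q(h,a)+b_a)/\tau}$.

We compare two agents of the same temperature in three regimes.

- **(R)** $\tau=0$, the rewards are arbitrary, and randomized modifications are allowed.
- **(B)** $\tau>0$, the rewards are Markov, and modifications are deterministic.
- **(E)** $\tau=0$, one of the two agents is exponential, and modifications are deterministic.

Regime (B) uses the usual entropy-regularized, or logit, agent. Regime (E) asks whether a constant elicited by the protocol of [23] is the agent's true discount factor. Two agents are *equivalent* in a regime if their responses agree at all histories under all allowed modifications.

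**Problem 1 (Discount Machine Elicitation)**
Call $\mathcal M$ *identifying* in a regime if equivalent agents always have the same discount function. Determine which MDPs are identifying, and recover the discount function in those that are.

### 3.1 Contrast and stiff sets

For $\Phi\in\mathbb R^S$, let $I_s(\Phi)=[\ell_s,u_s]$, where $\ell_s=\min_a p_{s,a}\Phi$ and $u_s=\max_a p_{s,a}\Phi$. Call $\Phi$ a *probe* if $\ell_s<u_s$ for all $s$. By Assumption 1, all vectors outside finitely many proper subspaces are probes.

**Definition 4 (Contrast)**
The contrasts of a probe and of the MDP are

$$\theta(\Phi)=\min_{s}\frac{u_s-\ell_s}{|u_s|+|\ell_s|},\qquad \theta(\mathcal M)=\sup_{\Phi\text{ a probe}}\theta(\Phi)\in(0,1].$$

A probe has contrast one exactly when every $I_s(\Phi)$ contains zero.

**Definition 5 (Stiff Sets)**
For nonempty $T\subseteq S$, let $Y_T=\operatorname{span}\{p_{s,a}:s\in T,\ a\in A\}$. The set $T$ is *stiff* if every selection of vectors $p_s\in\operatorname{conv}\{p_{s,a}:a\in A\}$, one for each $s\in T$, spans $Y_T$.

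**Theorem 1 (Dichotomy)**
*For an irreducible MDP $\mathcal M$, the following are equivalent.*

*(a) $\theta(\mathcal M)=1$.*
*(b) $\mathcal M$ has no stiff set.*
*(c) $\mathcal M$ is identifying in regime (R).*
*(d) $\mathcal M$ is identifying in regime (B), at any given temperature $\tau>0$.*
*(e) $\mathcal M$ is identifying in regime (E).*

*If $P$ is rational, this remains true when all discount functions must be computed by discount machines.*

The proof is completed in Sect. 5. We begin with its geometric part.

**Lemma 1**
*The following hold in every MDP.*

*(a) A nonempty set $T$ is not stiff if and only if some $\Phi$ satisfies $0\in I_s(\Phi)$ for all $s\in T$ and $I_s(\Phi)\neq\{0\}$ for some $s\in T$.*

*(b) If $T$ is stiff, there is $c\in(0,1)$ such that every $y\in Y_T$ has a state $t(y)\in T$ and a sign $\sigma(y)\in\{\pm1\}$ with*

$$\sigma(y)\,\langle p_{t(y),a},y\rangle\ge c\|y\|\quad\text{for all }a\in A. \tag{3}$$

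*(c) $\theta(\mathcal M)=1$ if and only if there is no stiff set.*

*Proof*
(a) A selection fails to span $Y_T$ exactly when some $\Phi$ annihilates the selection but not $Y_T$. A selection annihilated by $\Phi$ exists exactly when $0\in I_s(\Phi)$ for all $s\in T$.

(b) For nonzero $y\in Y_T$, the vector $y^\top$ does not annihilate $Y_T$. By (a), some $I_t(y^\top)$ with $t\in T$ excludes zero. Thus the continuous function $\max_{t,\sigma}\min_a\sigma\langle p_{t,a},y\rangle$ is positive on the unit sphere of $Y_T$. Compactness gives $c$.

(c) Suppose that $T$ is stiff. Given a probe $\Phi$, let $y$ be the orthogonal projection of $\Phi^\top$ onto $Y_T$. It is nonzero because $\Phi$ is a probe. The endpoints of $I_{t(y)}(\Phi)$ have the same sign, and their absolute values lie in $[c\|y\|,\|y\|]$. Hence $\theta(\Phi)\le(1-c)/(1+c)$.

Suppose instead that no set is stiff. Let $T_1=S$. Given $T_j\ne\emptyset$, choose $\Phi_j$ by (a) and put

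$$T_{j+1}=\{s\in T_j:I_s(\Phi_j)=\{0\}\}\subsetneq T_j .$$

This reaches the empty set within $N$ steps. Let $\Phi^\varepsilon=\sum_j\varepsilon^j\Phi_j$. If $s\in T_j\setminus T_{j+1}$, then $p_{s,a}\Phi_i=0$ for all $i<j$ and all $a$. As $\varepsilon\downarrow0$, the interval $\varepsilon^{-j}I_s(\Phi^\varepsilon)$ therefore converges to $I_s(\Phi_j)$, which is nondegenerate and contains zero. So $\theta(\Phi^\varepsilon)\to1$. □

### 3.2 Neutral rewards

Call $f:H\times A\to\mathbb R$ *$\gamma$-neutral* if $f(h,a)=V_f(h)-(K_aV_f)(h)$ for some bounded $V_f$. Neutral rewards form a linear space. Adding one to $r$ increases both $V(h)$ and $Q(h,a)$ in (2) by $V_f(h)$, so it changes no response. For a constant discount factor $g$, the shaping rewards

$$f_\Phi(s,a)=\Phi(s)-g\,p_{s,a}\Phi$$

are neutral [16].

**Definition 6 (Impostors)**
A discount function $\gamma$ *imitates* the constant $g$ if every $f_\Phi$ is $\gamma$-neutral. If, in addition, $\gamma\not\equiv g$, it is an *impostor* of $g$.

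**Lemma 2**
*(a) $\gamma$ imitates $g$ if there are bounded row vectors $W(h)\in\mathbb R^S$ such that, for all $h$ and $a$,*

$$W(h)=(\gamma(h)-g)\,p_{s,a}+\gamma(h)\sum_{s'}p_{s,a}(s')\,W(has'). \tag{4}$$

*(b) If $\gamma$ imitates $g$, then for every Markov $r$ and every $\tau\geq0$, the agents $(\gamma,r)$ and $(g,r)$ respond identically to every modification.*

*Proof*
(a) Put $V(h)=(e_s+W(h))\Phi$. Equation (4) gives $V-K_aV=f_\Phi$.

(b) Fix a modification. The value function of $(g,r)$ depends only on the state; call it $\Phi$. The reward $r_0=r-f_\Phi$ satisfies $\mathbb E_b\,m_\tau(r_0(s,\cdot)+b)=0$ for all $s$. With reward $r_0$, the solution of (2) is thus $V=0$ and $Q=r_0$, for any discount function. Adding back $f_\Phi$ changes neither agent's responses. □

## 4 Active elicitation

A *signed policy* is a map $\pi:S\times A\to\mathbb C$ with $\sum_a\pi(s,a)=1$ for all $s$. It is a *policy* if its entries are nonnegative reals. Put $\|\pi\|=\max_s\sum_a|\pi(s,a)|$ and $(K_\pi V)(h)=\sum_a\pi(s,a)(K_aV)(h)$. Whenever $\|\pi\|\sup\gamma<1$, define

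$$\Delta^{\pi,\Phi}(h;a,a')=\big((K_a-K_{a'})(I-K_\pi)^{-1}\Phi\big)(h).$$

This is the advantage of $a$ over $a'$ for the state reward $\Phi$, when $\pi$ is followed afterwards. It depends on $\gamma$ but not on $r$. We first show that it is observable for every policy.

As in [23], the observer has access to the agent's policy. A *query* specifies a modification, a history and a possible offer, and returns one optimal action.

**Lemma 3**
*Let $\tau=0$, $\gamma\le\bar\gamma<1$ and $0<\varepsilon\le B$, where $B\ge(\sup|r|+\max|\Phi|)/(1-\bar\gamma)$. Let $\pi$ be a policy. An observer who knows $B$ and $\bar\gamma$ can find $\Delta^{\pi,\Phi}(h;a,a')$ within $4\varepsilon$ using $O(\log(2B/\varepsilon))$ queries.*

*Proof*
We may assume $a\ne a'$. Consider the following modification. At state $s$, draw a recommended action from $\pi(s,\cdot)$. Offer $\Phi(s)$ for that action and $\Phi(s)-5B$ for the others.

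Let $r_\pi(h)=\sum_{a''}\pi(s,a'')r(h,a'')$ and $V=(I-K_\pi)^{-1}(r_\pi+\Phi)$. Then $|V|\le B$, and the associated $Q$ satisfies $|Q|\le B$. The recommended action is therefore optimal, and $V$ solves (2). Consequently

$$D_\Phi:=Q(h,a)-Q(h,a')=D_0+\Delta^{\pi,\Phi}(h;a,a'),$$

where $D_0$ is the same quantity for $\Phi=0$.

To measure $D_\Phi\in[-2B,2B]$, fix $x\in[-2B,2B]$. With probability $\eta$, replace the offer by a test offer that pays $0$ for $a$, pays $x$ for $a'$, and pays $-5B$ for the other actions. The new Bellman operator moves $V$ by at most $4\eta B$. Its fixed point is thus within $4\eta B/(1-\bar\gamma)$ of $V$.

Take $\eta=(1-\bar\gamma)\varepsilon/(8B)$, so that $Q$ changes by at most $\varepsilon/2$. At $h$, the agent answers the test offer with $a$ or $a'$. The first answer implies $D_\Phi\ge x-\varepsilon$, and the second implies $D_\Phi\le x+\varepsilon$. Bisection on $x$ finds $D_\Phi$ within $2\varepsilon$. Do the same for $D_0$ and subtract. □

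**Lemma 4**
*Agents $(\gamma,r)$ and $(\gamma',r')$ that are equivalent in any of the three regimes have the same $\Delta^{\pi,\Phi}$, for every policy $\pi$ and every $\Phi$.*

*Proof*
In regime (R), apply Lemma 3 with common bounds and let $\varepsilon\to0$.

In regime (B), first let $\pi$ have positive entries, and offer

$$b_a=\tau\log\pi(s,a)-r(s,a)+\varepsilon\Phi(s).$$

At $\varepsilon=0$ the first agent has $V=0$ and plays $\pi$. The second agent must also play $\pi$. In terms of its Bellman solution, this says $Q'(h,a)+b_a-V'(h)=\tau\log\pi(s,a)$. Hence $r'-r$ is $\gamma'$-neutral, and we may replace $r'$ by $r$.

For either agent, contraction now gives $\|V\|=O(\varepsilon)$. We also have

$$m_\tau(\tau\log\pi(s,\cdot)+x)=\sum_a\pi(s,a)x_a+O(\|x\|^2).$$

So $V=\varepsilon\Phi+K_\pi V+O(\varepsilon^2)$, uniformly over histories. The response probabilities then satisfy

$$\tau\log\frac{\Pr(a\mid h)}{\Pr(a'\mid h)}=\tau\log\frac{\pi(s,a)}{\pi(s,a')}+\varepsilon\,\Delta^{\pi,\Phi}(h;a,a')+O(\varepsilon^2).$$

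Thus the two agents have the same $\Delta^{\pi,\Phi}$. Continuity in $\pi$ extends this to all policies.

In regime (E), let $\gamma\equiv g$ and let $r$ be Markov. Under the modification $f_\Phi-r$, the first agent is indifferent among all actions at all histories. So is the second, which means that $r'-r+f_\Phi$ is $\gamma'$-neutral. Taking $\Phi=0$ shows that $r'-r$ is $\gamma'$-neutral. By subtraction, $\gamma'$ imitates $g$. Lemma 2 makes $(g,0)$ and $(\gamma',0)$ equivalent in regime (R), and the first case applies. □

**Theorem 2**
*Let $\mathcal M$ be any MDP satisfying Assumption 1. Suppose that $(\gamma,r)$ and $(\gamma',r')$ are equivalent in one of the three regimes, and that $\gamma,\gamma'\le\bar\gamma<\theta(\mathcal M)$. Then $\gamma=\gamma'$, and $r-r'$ is neutral.*

*Proof*
Choose a probe with $\theta(\Phi)>\bar\gamma$. Let the actions $a_s^-$ and $a_s^+$ attain $\ell_s$ and $u_s$. Define a signed policy supported on them by

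$$\pi^*(s,a_s^-)=\frac{u_s}{u_s-\ell_s},\qquad \pi^*(s,a_s^+)=\frac{-\ell_s}{u_s-\ell_s}.$$

Then $\|\pi^*\|=1/\theta(\Phi)$, and $\sum_a\pi^*(s,a)\,p_{s,a}\Phi=0$ for all $s$. Hence $K_{\pi^*}\Phi=0$ for every discount function. It follows that $(I-K_{\pi^*})^{-1}\Phi=\Phi$, and so

$$\Delta^{\pi^*,\Phi}(h;a_s^+,a_s^-)=\gamma(h)\,(u_s-\ell_s). \tag{5}$$

We now connect $\pi^*$ to ordinary policies through a family $\pi^z$, $z\in\mathbb C$. At states where $\pi^*$ is nonnegative, let $\pi^z=\pi^*$. At any other state, the weights of $\pi^*$ are $(1+t_s,-t_s)$ in some order, with

$$0<t_s\le\bar t:=\tfrac12\big(1/\theta(\Phi)-1\big).$$

There, give the same two actions the weights $(1-t_sz,\;t_sz)$. Then $\pi^{-1}=\pi^*$, and $\pi^z$ is a policy for all small $z\ge0$. Moreover, $\|\pi^z\|\le1+2\bar t|z|$.

Since $\bar\gamma(1+2\bar t)<1$, there is $\rho>1$ with $\bar\gamma(1+2\bar t\rho)<1$. The Neumann series shows that

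$$F_h(z)=\Delta^{\pi^z,\Phi}(h;a_s^+,a_s^-)$$

is holomorphic on a neighborhood of the disc $|z|\le\rho$. On that disc it is bounded by a constant independent of $h$ and of the agent. By Lemma 4, the two agents' functions $F_h$ agree on a real interval, and therefore at $z=-1$. Equation (5) gives $\gamma(h)=\gamma'(h)$.

In regimes (B) and (E), neutrality of $r-r'$ was shown in the proof of Lemma 4. In regime (R), use the first modification in the proof of Lemma 3, with $\Phi=0$. Both agents have the same $D_0$ for all pairs of actions. So $Q-Q'$ is independent of the action and equals $V-V'$. Hence $r-r'=(I-K_a)(V-V')$. □

### 4.1 Learning a discount machine

The continuation to $z=-1$ can be carried out by polynomial interpolation. Fix $\mathcal M$, a bound on $|r|$, and $\bar\gamma<\theta(\mathcal M)$. All constants in this subsection may depend on these. Take $\Phi$, $\pi^z$ and $\rho$ from the preceding proof. Choose $z_*>0$ such that $\pi^z$ is a policy on $[0,z_*]$ and $1+z_*<\rho-z_*$.

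> **Algorithm 1: Measure the discount factor at a history**
>
> **Data:** A history $h$, a degree $k$ and a tolerance $\xi$.
> **Result:** An estimate of $\gamma(h)$.
>
> 1. For $j=0,\dots,k$, let $z_j=jz_*/k$. Measure $F_h(z_j)$ within $\xi$ by Lemma 3.
> 2. Let $\hat q$ be the polynomial of degree at most $k$ through the measured values.
> 3. **Return** $\hat q(-1)/(u_s-\ell_s)$.

**Theorem 3**
*In regime (R), let $\gamma\le\bar\gamma$. With suitable $k$ and $\xi$, Algorithm 1 finds $\gamma(h)$ within $\varepsilon<1/2$ using $O(\log^2(1/\varepsilon))$ queries.*

*Suppose also that $\gamma$ is computed by an $n$-state machine whose outputs are multiples of $2^{-d}$, with $d$ known. Let the observer sample from an arbitrary distribution on histories of length at most $L$. Then, with probability at least $1-\delta$, the observer can construct a machine that agrees with $\gamma$ outside a set of probability $\varepsilon$. The number of samples and queries is polynomial in $n$, $d$, $L$, $1/\varepsilon$ and $\log(1/\delta)$.*

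*Proof*
Let $q$ interpolate the exact values. Hermite's formula [24, Chap. 11] states that

$$F_h(-1)-q(-1)=\frac1{2\pi i}\oint_{|\zeta|=\rho}\frac{F_h(\zeta)}{\zeta+1}\prod_{j=0}^k\frac{-1-z_j}{\zeta-z_j}\,d\zeta .$$

The right side is $O\big(((1+z_*)/(\rho-z_*))^{k}\big)$. The absolute values of the Lagrange basis polynomials at $-1$ sum to at most

$$\sum_{j=0}^k\frac{(1+z_*)^k}{(z_*/k)^k\,j!\,(k-j)!}\le\Big(\frac{2e(1+z_*)}{z_*}\Big)^k .$$

Thus $k=O(\log(1/\varepsilon))$ and $\log(1/\xi)=O(\log(1/\varepsilon))$ suffice. Lemma 3 gives the query bound.

For the second claim, rounding recovers $\gamma(h)$ exactly from $O(d^2)$ queries. Give words that are not histories a special output. The resulting function is computed by an automaton with $O(nN)$ states, and we can answer membership queries for it.

Angluin's algorithm [4], with outputs as table entries, learns such an automaton from membership and equivalence queries. Its cost is polynomial in the number of states and the length of the counterexamples. Replacing equivalence queries by random samples, as in [4], gives the stated guarantee. □

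## 5 Impostors

We now solve (4) when a stiff set exists.

**Solution outline.** Regard $W(h)$ as a debt, and a deviation $\gamma(h)-g$ as a payment in the direction $p_{s,a}$. The machine must choose the payment before it knows the action. By (3), every debt has a state at which one payment reduces it under all actions. The machine waits for that state. Meanwhile the debt accrues interest at the factor $1/g$, which the machine assigns to transitions that lead towards the state.

**Theorem 4**
*Let $\mathcal M$ be irreducible and have a stiff set. There is $g_0<1$ such that, for every $g\in(g_0,1)$ and $\delta>0$, the constant $g$ has an impostor with $|\gamma-g|\le\delta$. If $P$ and $g$ are rational, the impostor can be a discount machine with rational outputs.*

*Proof*
Let $T$ be stiff and put $Y=Y_T$. Take $c$, $t(\cdot)$ and $\sigma(\cdot)$ from Lemma 1, and put $\alpha=\sqrt{1-c^2}$.

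*Routes.* Fix $t\in T$ and give it rank $0$. An unranked state receives rank $j+1$ if every action there reaches a state of rank at most $j$ with positive probability. Every state is eventually ranked. Otherwise, some policy would keep the process among the unranked states, contrary to irreducibility. Thus ranks are at most $N-1$. For each $s\ne t$ and each $a$, fix a successor $\nu_t(s,a)$ of positive probability and lower rank.

*Constants.* Let $\mathcal U$ be the set of numbers obtained from $1$ by at most $N-1$ applications of maps

$$\mu\mapsto1+\frac{\mu/g-1}{q},$$

where $q$ ranges over the positive transition probabilities. This is a finite subset of $[1,\infty)$. Its maximum $\bar\mu$ tends to $1$ as $g\to1$. Choose $g_0\in(0,1)$ so that $\alpha\bar\mu<g$ for all $g\in(g_0,1)$, and fix such a $g$.

For sufficiently small $\varepsilon>0$, the number $\omega=c\bar\mu\varepsilon+\varepsilon^2$ satisfies

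$$\omega<\min(\delta,g,1-g),\qquad \alpha\bar\mu\varepsilon+\varepsilon^2\le(g-\omega)\varepsilon,\qquad \varepsilon<c/2. \tag{6}$$

*Construction.* Besides the current state, the memory holds a pair $(y,\mu)$ with $y\in Y$, $\|y\|\le\varepsilon$ and $\mu\in\mathcal U$. We set $W(h)=\mu y$. The initial pair is $(y_0,1)$, where $\varepsilon/2\le\|y_0\|\le\varepsilon$. There are two rules.

1. If $s\ne t(y)$, output $g$ and keep $y$. After the transition $(a,s')$, the new multiplier is
$$\mu'=\begin{cases}1+(\mu/g-1)/p_{s,a}(s')&\text{if }s'=\nu_{t(y)}(s,a),\\ 1&\text{otherwise.}\end{cases}$$
2. If $s=t(y)$, let $x^*=\sigma(y)\,c\mu\|y\|$. Output $g+x$, for any choice of $x$ with $|x-x^*|\le\varepsilon^2$. After action $a$, whatever the next state, the new pair is $(y',1)$, where
$$y'=\frac{\mu y-x\,p_{s,a}}{g+x}.$$

Under rule 1, $g\sum_{s'}p_{s,a}(s')\mu'=\mu$, so (4) holds. The multiplier stays in $\mathcal U$, because each step either lowers the rank or resets the multiplier to $1$.

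Under rule 2, equation (4) is the definition of $y'$. We have $|x|\le\omega$, and $y'\in Y$ because $s\in T$. By (3) and $\|p_{s,a}\|\le1$,

$$\|\mu y-x^*p_{s,a}\|^2\le\mu^2\|y\|^2(1-2c^2+c^2)=(\alpha\mu\|y\|)^2 .$$

By (6), it follows that $\|y'\|\le(\alpha\bar\mu\varepsilon+\varepsilon^2)/(g-\omega)\le\varepsilon$.

Thus $W$ is bounded and $|\gamma-g|\le\omega$, so $\gamma$ imitates $g$ by Lemma 2. At the first visit to $t(y_0)$, we have $|x|\ge c\varepsilon/2-\varepsilon^2>0$. Hence $\gamma$ is an impostor.

*Finite memory.* Let $P$ and $g$ be rational. Then $\mathcal U\subset\mathbb Q$, and $y_0$ can be chosen rational. Choose a positive integer $m$ such that $m\,p_{s,a}$ and $m(g/\mu)p_{s,a}$ are integer vectors for all $s$, $a$ and $\mu\in\mathcal U$. Choose an integer $L$ at least as large as $\bar\mu/\varepsilon^2$ and as a common denominator of $y_0$. The set

$$\mathcal F=\{y\in Y:\ \|y\|\le\varepsilon,\ \ mdy\in\mathbb Z^S\text{ for some integer }d\in[L,2L)\}$$

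is finite. Every positive integer below $2L$ has a multiple in $[L,2L)$, so $y_0\in\mathcal F$. Fix a witness $d$ for each $y\in\mathcal F$.

We use the freedom in rule 2 to remain in $\mathcal F$. Let $d^+$ be an integer nearest to $(g+x^*)d/\mu$, and output $g+x=\mu d^+/d$. Then $|x-x^*|\le\bar\mu/L\le\varepsilon^2$, as required. Since $0<g+x<1\le\mu$, we have $0<d^+<d<2L$. Finally,

$$d^+y'=dy-d^+p_{s,a}+d\,(g/\mu)\,p_{s,a}.$$

So $md^+y'$ is an integer vector. Passing to a multiple of $d^+$ in $[L,2L)$ shows that $y'\in\mathcal F$. The memory thus ranges over the finite set $S\times\mathcal F\times\mathcal U$. □

*Proof of Theorem 1*
Lemma 1 gives the equivalence of (a) and (b). Every discount function has supremum below one, so Theorem 2 shows that (a) implies (c), (d) and (e).

If (b) fails, Theorem 4 gives an impostor $\gamma$ of some rational $g$. By Lemma 2, the agents $(\gamma,0)$ and $(g,0)$ are equivalent in all three regimes. Hence (c), (d) and (e) fail. For rational $P$, both discount functions can be taken to be computed by discount machines. □

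### 5.1 Arbitrarily large errors

The impostors above stay near the constant that they imitate. When actions have only a small effect on the transitions, the elicited constant can be unrelated to the agent's patience.

**Theorem 5**
*Let $P^0$ be an invertible stochastic matrix with positive entries and rows $P^0_s$. Let $g,\beta\in(0,1)$ and $0<\delta<\min(\beta,1-\beta)$. There is $\kappa>0$ such that, in every MDP with $\|p_{s,a}-P^0_s\|\le\kappa$ for all $s$ and $a$, some discount function with $|\gamma-\beta|\le\delta$ imitates $g$. If $P$, $P^0$, $g$ and $\beta$ are rational, it can be a discount machine.*

*Proof*
Put $U=(I-\beta P^0)^{-1}(I-gP^0)$ and $G=P^0U$. Then $G$ is invertible and $U=I-gP^0+\beta G$. Write $v=p_{s,a}-P^0_s$, and substitute $W(h)=U_s-e_s+X(h)$. Equation (4) becomes

$$X(h)=(\gamma(h)-\beta)G_s+v\,(\gamma(h)U-gI)+\gamma(h)\sum_{s'}p_{s,a}(s')X(has'). \tag{7}$$

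Take $\kappa$ below half the least entry of $P^0$. The choice $X(h)=(\gamma(h)-\beta)G_s$ solves (7) if

$$\gamma(has')=\beta+\frac{1}{p_{s,a}(s')}\Big[v\Big(\frac{g}{\gamma(h)}I-U\Big)G^{-1}\Big](s'). \tag{8}$$

When $|\gamma(h)-\beta|\le\delta$, the last term is $O(\kappa)$. For small $\kappa$, the recursion started at $\beta$ therefore stays within $\delta$ of $\beta$. This proves the first claim.

For rational data, let $D$ be a common denominator of $P$. Choose a positive integer $m$ such that $mG$, $m\beta G$, $mvU$ and $mgv$ are integral for all $s$ and $a$. Put $C=\sqrt N D/(\beta-\delta)$, and let $L\ge2/\delta$ be a large integer. The memory is $(s,X)$, initially with $X=0$. We maintain two invariants:

- $mdX$ is integral for some integer $d\in[L,2L)$;
- $\|X-xG_s\|\le C/L$ for some $x$ with $|x|\le\delta/2$.

Only finitely many pairs $(s,X)$ satisfy them. Fix witnesses $d$ and $x$ for each pair.

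Output $\gamma=d^+/d$, where $d^+$ is an integer nearest to $(\beta+x)d$. Then $|\gamma-\beta|\le\delta$ and $(\beta-\delta)L\le d^+<2L$. After action $a$, equation (7) requires the next vectors $X$ to have mean

$$\bar X=\big(X-(\gamma-\beta)G_s-v(\gamma U-gI)\big)/\gamma .$$

The vector $md^+\bar X$ is integral. Since $G$ is invertible, we can write $\bar X=\sum_{s'}p_{s,a}(s')\,x_{s'}G_{s'}$. Here $|x_{s'}|\le C'(\kappa+(C+1)/L)$, where $C'$ depends only on $P^0$, $g$, $\beta$ and $\delta$. Choose $\kappa$ with $C'\kappa\le\delta/4$, and then $L$ so large that $|x_{s'}|\le\delta/2$.

Round $x_{s'}G_{s'}$ to a nearest point $\tilde X_{s'}$ of the grid $\frac{D}{md^+}\mathbb Z^S$. On reaching $s'$, store

$$X_{s'}=\tilde X_{s'}+\bar X-\sum_{t}p_{s,a}(t)\tilde X_t .$$

These vectors have mean $\bar X$, and each $md^+X_{s'}$ is integral. Also, $\|X_{s'}-x_{s'}G_{s'}\|\le\sqrt N D/d^+\le C/L$. Replacing $d^+$ by a multiple in $[L,2L)$ restores both invariants. □

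## 6 Deciding the criterion

The criterion takes a simple form for several classes of dynamics. Write $P_\pi$ for the transition matrix of a policy $\pi$.

**Corollary 1**
*Under Assumption 1, the following hold.*

*(a) Deterministic MDPs have contrast one. So do MDPs with an action whose transition vector is the same at every state.*

*(b) If $p_{s,a}(s)>1/2$ for all $s$ and $a$, then $S$ is stiff.*

*(c) Suppose that all transition probabilities are positive and that any $N$ of the vectors $p_{s,a}$ are linearly independent. Then $\mathcal M$ is identifying if and only if two deterministic policies satisfy $\det P_\pi\cdot\det P_{\pi'}<0$.*

*(d) Let $\mathcal M$ be arbitrary and $0<\eta<1$. Form $\mathcal M_\eta$ by replacing each transition, with probability $\eta$, by a jump to a uniformly random state. Then $\mathcal M_\eta$ is identifying if and only if $\theta(\mathcal M)=1$.*

*Proof*
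(a) In a deterministic MDP, let $t$ be a successor of some state in $T$. Every state has an action that avoids $t$. The corresponding selection does not span $e_t\in Y_T$, so $T$ is not stiff. For the second class, subtract a constant from any probe so that the common transition vector annihilates it.

(b) Every $P_\pi$ is strictly diagonally dominant, and hence invertible.

(c) If $0<|T|<N$, then $\dim Y_T\ge\min(N,2|T|)>|T|$, so $T$ is not stiff. The set $S$ is stiff exactly when $\det P_\pi\ne0$ for all randomized policies. By multilinearity, each such determinant is a convex combination of those of deterministic policies, which are nonzero. The set of policies is connected, so a zero occurs exactly when both signs occur. Apply Theorem 1.

(d) The replacement applies one invertible linear map to all transition vectors. It preserves Assumption 1 and stiff sets, and makes the MDP irreducible. Apply Lemma 1 and Theorem 1. □

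The hypotheses of (c) hold for almost all transition probabilities.

### 6.1 Computational complexity

**Theorem 6**
*Deciding whether a rational MDP has contrast one is NP-complete. Hardness holds for two actions and positive transition probabilities, where the question is the same as whether the MDP is identifying.*

*Proof*
The sequence $\Phi_1,\Phi_2,\dots$ in the proof of Lemma 1(c) certifies contrast one and has at most $N$ terms. Once the minimizing and maximizing actions are fixed, the conditions of Lemma 1(a) become, after scaling, a rational system of linear inequalities. So each $\Phi_j$ can in turn be chosen of polynomial size. This proves membership in NP.

For hardness, we reduce from Partition [12]: given positive integers $w=(w_1,\dots,w_n)$ with $n\ge2$, is there $x\in\{\pm1\}^n$ with $w\cdot x=0$? Create $N=n+4$ states. Assign to each state one of the following pairs of points in $\mathbb Z^n$, with indices modulo $n$:

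$$\{0,e_1\},\quad\{0,-e_1\},\quad\{w,w+e_1\},\quad\{w,w-e_1\},\quad\{e_{i+1}-e_i,\ e_{i+1}+e_i\}\ \ (1\le i\le n).$$

The two points of a pair are the two actions of its state. The point $v$ has transition vector

$$p(v)=\tfrac1N(1,\dots,1)+\eta\,\Big(v_1,\dots,v_n,\,0,0,0,\,-\textstyle\sum_iv_i\Big),$$

where $\eta=1/(2N(2+\sum_iw_i))$. All entries are positive, and Assumption 1 holds. We have $p(v)\Phi=x_0+v\cdot x$, where $x_0$ is the mean of $\Phi$ and $x_i=\eta(\Phi(i)-\Phi(N))$. Every pair $(x_0,x)$ arises from some $\Phi$.

Suppose that $0\in I_s(\Phi)$ for all $s$. The first two pairs force $x_0=0$, because otherwise one of $x_0\pm x_1$ has the same strict sign as $x_0$. The next two likewise force $w\cdot x=0$. The remaining pairs force $|x_{i+1}|\le|x_i|$ cyclically, so all $|x_i|$ are equal.

If no partition exists, it follows that $x=0$ and that every $I_s(\Phi)$ is $\{0\}$. Then $S$ is stiff by Lemma 1(a). If $x$ is a partition, then $(0,x)$ gives a probe of contrast one. □

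### 6.2 Case studies

**Example 1**
Take the four-state MDP in Example 1 of [23]. From its four states, action $0$ reaches $\{0,2\}$ with probabilities $\frac58,1,\frac12,\frac12$. Action $1$ does so with probabilities $\frac14,\frac18,\frac14,\frac14$. The indicator of $\{0,2\}$ minus $\frac38$ is therefore a probe of contrast one, and the MDP is identifying. Here $\pi^*$ is a policy, so Lemma 3 and (5) measure $\gamma(h)$ with $O(\log(1/\varepsilon))$ queries.

**Example 2**
Take two states and two actions, which keep the current state with probabilities $\frac{1+\lambda}2\pm\kappa$. Assume $0<2\kappa<\min(\lambda,1-\lambda)$. Let $P^0$ be the average of the two transition matrices. On row vectors with sum zero, $P^0$ acts as $\lambda$, and $U$ acts as $\chi=(1-g\lambda)/(1-\beta\lambda)$. Recursion (8) becomes

$$\gamma(has')=\beta+\frac{v(s')}{\lambda\,p_{s,a}(s')}\Big(\frac{g}{\chi\,\gamma(h)}-1\Big). \tag{9}$$

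For $\lambda=\frac12$, $\kappa=\frac1{100}$, $g=\frac12$ and $\beta=\frac9{10}$, this is rule (1). We have $|v(s')|/p_{s,a}(s')\le\frac1{24}$. If $\gamma(h)\in[0.84,0.96]$, then $0<1-\frac{11}{30\gamma(h)}<0.62$, and so $|\gamma(has')-0.9|<0.052$. The agent of the introduction thus stays in $[0.84,0.96]$ and imitates $\frac12$.

**Example 3**
The same family shows that Theorem 2 is sharp. Up to scaling, a probe has the form $(x_0+1,\,x_0-1)^\top$. Its two intervals have centers $x_0\pm\lambda$ and half-width $2\kappa$. The best choice is $x_0=0$, so the contrast is $\theta=2\kappa/\lambda$. With $\beta=g$, recursion (9) gives

$$|\gamma(has')-g|\le\frac{\theta}{(1-\lambda-2\kappa)\,\gamma(h)}\,|\gamma(h)-g| .$$

Given $0<\theta<\theta'<1$, choose $g$ and $\delta>0$ with $\theta<g-\delta$ and $g+\delta<\theta'$. Put $\kappa=\theta\lambda/2$, with $\lambda$ so small that $\theta\le(1-\lambda-2\kappa)(g-\delta)$. Started at $g+\delta$, the recursion stays in $[g-\delta,g+\delta]$ and defines an impostor of $g$. So for every $\theta'>\theta$, some MDP of contrast $\theta$ fails to identify discount functions bounded by $\theta'$.

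## 7 Conclusion

In an irreducible MDP, the geometry of the transition vectors decides whether reward modification reveals history-dependent time preference. With contrast one, the discount function can be separated from unknown rewards and measured one history at a time, so automata learning applies. With smaller contrast, an agent whose patience varies can pass every test of constant discounting by stationary reward modification. Under weak control, the constant that it displays can be far from all of its actual discount factors.

Three cases remain open. First, for optimal agents under deterministic modifications, our positive result covers only comparisons with an exponential agent. We do not know whether contrast one separates two arbitrary machines there. Second, for MDPs that are not irreducible, we prove that contrast one is sufficient, but prove necessity only after adding the noise of Corollary 1(d). Third, our machines set the discount factor before the current action is chosen. The impostors remain available if the factor may also depend on that action, but the positive theorem would need a different argument.

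## References

1. Abbring, J.H., Daljord, Ø.: Identifying the discount factor in dynamic discrete choice models. Quant. Econ. **11**, 471–501 (2020)
2. Abreu, D., Pearce, D., Stacchetti, E.: Toward a theory of discounted repeated games with imperfect monitoring. Econometrica **58**, 1041–1063 (1990)
3. Amin, K., Jiang, N., Singh, S.: Repeated inverse reinforcement learning. In: Advances in Neural Information Processing Systems (2017)
4. Angluin, D.: Learning regular sets from queries and counterexamples. Inf. Comput. **75**, 87–106 (1987)
5. Arcidiacono, P., Miller, R.A.: Nonstationary dynamic models with finite dependence. Quant. Econ. **10**, 853–890 (2019)
6. Boker, U., Hefetz, G.: Discounted-sum automata with multiple discount factors (2023). arXiv:2307.08780
7. Cao, H., Cohen, S.N., Szpruch, Ł.: Identifiability in inverse reinforcement learning. In: Advances in Neural Information Processing Systems (2021)
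8. Coxson, G.E.: The P-matrix problem is co-NP-complete. Math. Program. **64**, 173–178 (1994)
9. Epstein, L.G.: Stationary cardinal utility and optimal growth under uncertainty. J. Econ. Theory **31**, 133–152 (1983)
10. Fudenberg, D., Levine, D., Maskin, E.: The folk theorem with imperfect public information. Econometrica **62**, 997–1039 (1994)
11. Haskell, W.B.: History-dependent recursive preferences in Markov decision processes (2026). arXiv:2607.16538
12. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85–103. Plenum (1972)
13. Levy, M., Schiraldi, P.: Identification of intertemporal preferences in history-dependent dynamic discrete choice models. CEPR Discussion Paper 14447 (2020)
14. Liu, H., Lin, Z.: Identifying the discount factor in dynamic discrete choice with backward autoregressions (2026). arXiv:2611.35350
15. Magnac, T., Thesmar, D.: Identifying dynamic discrete decision processes. Econometrica **70**, 801–816 (2002)
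16. Ng, A.Y., Harada, D., Russell, S.: Policy invariance under reward transformations: theory and application to reward shaping. In: International Conference on Machine Learning (1999)
17. Pitis, S.: Rethinking the discount factor in reinforcement learning: a decision theoretic approach. In: AAAI Conference on Artificial Intelligence (2019)
18. Schultheis, M., Rothkopf, C.A., Koeppl, H.: Reinforcement learning with non-exponential discounting (2022). arXiv:2209.13413
19. Skalse, J., Abate, A.: Partial identifiability and misspecification in inverse reinforcement learning (2024). arXiv:2411.15951
20. Smallwood, R.D.: Optimum policy regions for Markov processes with discounting. Oper. Res. **14**, 658–669 (1966)
21. Sznajder, R., Gowda, M.S.: Generalizations of P₀- and P-properties; extended vertical and horizontal linear complementarity problems. Linear Algebra Appl. **223/224**, 695–715 (1995)
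22. Tasdighi Kalat, S., Sankaranarayanan, S., Trivedi, A.: What is your discount factor? In: QEST+FORMATS, pp. 322–336. Springer (2024)
23. Tasdighi Kalat, S., Sankaranarayanan, S., Trivedi, A.: Active discount factor elicitation via reward modification. Int. J. Softw. Tools Technol. Transf. **28**, 55–70 (2026)
24. Trefethen, L.N.: Approximation Theory and Approximation Practice. SIAM (2013)
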